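# Learning k-term DNF formulas using queries near counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin's algorithm for learning k-term DNF formulas over n variables makes membership queries only within Hamming distance k of its counterexamples. We ask how small this radius can be. For fixed k, with k-term hypotheses, the number of equivalence queries required is $\Theta(1)$ at radius k, $\Theta(n)$ at radius $k-1$, and $2^{\Theta(n)}$ at radius $k-2$. The first two bounds are attained in polynomial time. For each radius $r \le k-2$ we also find the tradeoff between the number of queries and the size of the hypotheses. In particular, polynomial time learning is possible exactly when hypotheses may have $\Omega(n^{k-1-r})$ terms. None of these bounds rests on an unproved assumption.

## 1 Introduction

Pitt and Valiant [12] showed that for $k \ge 2$, k-term DNF formulas cannot be learned from random examples in polynomial time with k-term hypotheses, unless RP = NP. Angluin [2] showed that equivalence and membership queries together remove the difficulty.

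Her algorithm uses membership queries in a very limited way. It changes at most $k-1$ bits of a counterexample, as directed by a *discriminant*, and then one more bit to compute a *sensitive set*. Thus it never moves farther than distance k from an assignment supplied by the teacher. Must it go that far? Would the sensitive sets of the counterexamples themselves be enough?

The main result of this paper is that the least sufficient radius is exactly $k-1$. At that radius the neighborhood of a counterexample can suggest a false term. We show that all counterexamples for which this happens lie in a single implicant of the unknown formula, so one term of the hypothesis takes care of them. At radius $k-2$, exponentially many queries are necessary. We then allow longer hypotheses, and show that each unit of radius is worth a factor of $\Theta(n)$ in the number of terms.

Queries near random examples were introduced by Awasthi, Feldman and Kanade [5], who separated radius r from radius $r+1$ under cryptographic assumptions. Bary-Weisberg, Daniely and Shalev-Shwartz [6] showed that radius 1 suffices to learn DNF formulas whose terms have "evident" examples, and that radius $n^{0.99}$ is of no help for general DNF formulas. Their reduction adds many terms, so it does not apply to fixed k. With unrestricted membership queries, k-term DNF formulas can be learned in time whose exponent in n is independent of k [1,7,9]. We show that no fixed radius allows this with k-term hypotheses.

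With no membership queries, Blum and Singh [8] learn k-term DNF formulas using hypotheses of $O(n^{k-1})$ terms. Hellerstein, Kletenik, Sellie and Servedio [11], building on Angluin's approximate fingerprints [4], prove tradeoffs between the size and number of equivalence queries for targets with logarithmically or polynomially many terms. The case $r=0$ of our tradeoff covers fixed k. It shows that the number of terms used by Blum and Singh is optimal, up to a constant factor, for polynomially many equivalence queries.

## 2 Preliminaries

### 2.1 Terms and implicants

The variables are $X_1,\ldots,X_n$, and $a(\phi)$ is the value of the formula $\phi$ under the assignment a. We identify a term with its set of literals. The empty term is always true, and the empty disjunction $\perp$ is always false. A term is an ***implicant*** of $\phi$ if every assignment satisfying it satisfies $\phi$. It is ***prime*** if no proper subset of it is an implicant.

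The unknown formula $\phi$ has at most k terms. An assignment is ***positive*** if it satisfies $\phi$, and ***negative*** otherwise. Our algorithms begin by testing $\perp$, so in analyzing them we may assume

$$\phi=t_1+\ldots+t_k,$$

where the $t_j$ are prime implicants, not necessarily distinct.

### 2.2 Special notation

As in [2], if C is a set of literals with no complementary pair, $a[C]$ is the result of changing a so that every literal in C is false. The ***sensitive set*** $S(a)$ of a positive assignment a consists of the literals L for which $a[L]$ is negative. We write $\mathbf 1$ for the all-ones assignment, so that for a set Z of variables, $\mathbf 1[Z]$ is 0 exactly on Z.

The ***closure*** $\mathrm{cl}(A)$ of a nonempty set A of assignments is the conjunction of the literals that are true throughout A. We put $\mathrm{cl}(\emptyset)=\perp$.

We use two Chernoff bounds. If $\xi$ is a sum of independent random variables with values in $[0,1]$ and $\xi$ has mean $\mu$, then

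$$\Pr[\xi\le\mu/2]\le e^{-\mu/8},\qquad \Pr[\xi\ge y]\le (e\mu/y)^y\quad (y>0).$$

### 2.3 Local queries

An ***equivalence query*** submits a DNF formula, the hypothesis. The teacher either confirms that it is equivalent to $\phi$ or returns a ***counterexample***, an assignment on which the two differ. A ***membership query*** asks for the value of $\phi$ on an assignment.

An ***$(r,s)$-learner*** is a deterministic algorithm, given n and k, with the following properties.

1. Each hypothesis has at most s terms.
2. Each membership query is within Hamming distance r of a counterexample already received.
3. For every k-term formula and every choice of counterexamples, some hypothesis is eventually confirmed.

We call r the ***radius***. Throughout, k and r are fixed, n is sufficiently large, and implied constants may depend on k and r. Lower bounds on numbers of queries place no limit on computation time.

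## 3 The case k = 1

Two of the three kinds of behavior already appear when $\phi$ is a single term t. At radius 1, the learner obtains a positive counterexample a to $\perp$ and computes $S(a)$, which is t [2].

At radius 0 it can use Valiant's method [13] and propose the closure of the counterexamples received so far. This closure implies t, so every counterexample is positive. The first produces a term with n literals, and each later one deletes a literal. Hence $n+2$ equivalence queries suffice.

The general algorithm combines these methods. It reads terms off the neighborhoods of counterexamples where it can, and takes the closure of the counterexamples that remain.

## 4 Main result

**Theorem 1** *Let $k\ge1$.*

1. *There is a polynomial time $(k,k)$-learner that makes $O(1)$ equivalence queries and $O(n^k)$ membership queries.*
2. *There is a polynomial time $(k-1,k)$-learner that makes $O(n)$ equivalence queries and $O(n^k)$ membership queries. At this radius $\Omega(n)$ equivalence queries are necessary, whatever the size of the hypotheses.*
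3. *If $r\le k-2$, every $(r,k)$-learner makes $2^{\Omega(n)}$ equivalence queries in the worst case.*
4. *For every fixed r, every $(r,k)$-learner makes $\Omega(n^k)$ queries in all in the worst case.*

The bound in part (3) is matched by trying all $2^{O(n)}$ formulas. We begin by describing what can be seen from one positive assignment.

### 4.1 Local implicants

Let a be positive. A term T true at a is an ***r-local implicant*** at a if every assignment that satisfies T and is within distance r of a is positive. A ***candidate*** at a is an r-local implicant at a that is minimal under inclusion. For $r=1$ the only candidate is $S(a)$.

**Lemma 2** *At most $2^{3^k}$ distinct terms occur as candidates, over all positive assignments. The candidates at a can be listed in polynomial time using $O(n^r)$ membership queries within distance r of a.*

Call a set C of literals true at a ***critical*** if $|C|\le r$, the assignment $a[C]$ is negative, and C is minimal with this property. A term true at a is an r-local implicant exactly when it meets every critical set. The ***link*** of a literal L is the family of sets $C\setminus\{L\}$, where C is critical and contains L. We divide the literals with nonempty links into ***groups*** having equal links.

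Every candidate T is a union of groups. Indeed, if $L\in T$, minimality gives a critical set C with $C\cap T=\{L\}$. If $L'$ has the same link as L, then $(C\setminus\{L\})\cup\{L'\}$ is critical, and T can meet it only in $L'$.

Say that two literals are ***twins*** if they occur in the same terms of $\phi$ and their complements also occur in the same terms. There are at most $3^k$ classes of twins, and they do not depend on a. A class K is ***mixed*** at an assignment if it has both a true and a false member. In that case every term that mentions a variable of K is false.

Suppose a critical set C contains a literal L of the class K. If K were mixed at a, we could remove from C all literals on variables of K and still have a negative assignment. So all of K is true at a. If C contained a second member of K, removing that member would leave K mixed and the assignment negative. So $C\cap K=\{L\}$. For any other $L'\in K$, exchanging L with $L'$, and their complements likewise, preserves both a and $\phi$. Hence $(C\setminus\{L\})\cup\{L'\}$ is critical.

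It follows that twins have equal links. Each group, and so each candidate, is therefore a union of classes of twins, which gives the bound $2^{3^k}$. To list the candidates, query all assignments within distance r of a, compute the critical sets and the at most $3^k$ groups, and test every union of groups. Lemma 2 follows.

### 4.2 Deceptive assignments

A positive assignment a is ***deceptive*** if some r-local implicant at a is not an implicant of $\phi$. If a is not deceptive, its candidates are exactly the prime implicants true at a. They then include every $t_j$ that a satisfies.

A literal is ***pure*** if it occurs in $\phi$ and its complement does not. Let U be the conjunction of the pure literals. The next lemma is the reason that radius $k-1$ suffices.

**Lemma 3** *If $r\ge k$, no assignment is deceptive. If $r=k-1$ and a is deceptive, then a satisfies U, and U is an implicant of $\phi$.*

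Let T be an r-local implicant at a, and suppose a negative assignment c satisfies T. For each j choose $L_j\in t_j$ false at c. Then $a[\{L_1,\ldots,L_k\}]$ is negative and within distance k of a. It satisfies T, because each of its bits comes from a or from c. For $r\ge k$ this is a contradiction, which proves the first statement.

Now let $r=k-1$, and fix an r-local implicant T at a and a negative assignment b satisfying T. In the construction above, the distance must be exactly k for every choice of c and of the $L_j$. Hence:

> $(*)$ If c is negative and satisfies T, then each literal of $\phi$ that is false at c is true at a, and belongs to $t_j$ for only one index j.

Suppose a pure literal L is false at a. Then $b[L]$ is negative because L is pure, and it satisfies T because each of its bits comes from a or b. Since L is false at both $b[L]$ and a, this contradicts $(*)$. So a satisfies U.

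Next, no variable of T occurs in $\phi$ with both signs. Otherwise, since a and b agree on that variable, a literal of $\phi$ would be false at both, again contradicting $(*)$.

Finally, suppose a negative assignment c satisfies U. We may assume c agrees with a on the variables absent from $\phi$. Then c differs from a only on variables that occur with both signs, so c satisfies T. Choose $L_j\in t_j$ false at c for each j. By $(*)$ these literals are distinct and true at a. None of them is pure, so for each j the complement of $L_j$ belongs to some term $t_{\pi(j)}$.

Let $\Gamma$ be the set of indices on a cycle of the map $\pi$. Obtain $c'$ from c by making $L_j$ true for all $j\in\Gamma$. For $j\notin\Gamma$, the literal $L_j$ is still false. For $j\in\Gamma$, the term $t_{\pi(j)}$ now contains a false literal, and $\pi(\Gamma)=\Gamma$. Thus $c'$ is negative. It satisfies T, since only variables with both signs were changed. For $j\in\Gamma$, the complement of $L_j$ is a literal of $\phi$ that is false at both $c'$ and a. This contradicts $(*)$, and Lemma 3 is proved.

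### 4.3 The learning algorithm

Let r be k or $k-1$. The algorithm keeps the sets $A^+$ and $A^-$ of positive and negative counterexamples, and a pool P of terms. For $Q\subseteq P$, let $A_Q$ be the set of members of $A^+$ that satisfy no term in Q, and put

$$h_Q=\mathrm{cl}(A_Q)+\sum_{t\in Q}t .$$

We call Q ***admissible*** if $h_Q$ has at most k terms and is false throughout $A^-$.

**The learning algorithm**

1. Start with $A^+$, $A^-$ and P empty.
2. Choose an admissible Q, with $A_Q$ empty if possible. Make an equivalence query with $h_Q$, and halt if it is confirmed.
3. If the counterexample is negative, add it to $A^-$. If it is positive, add it to $A^+$ and add its candidates to P. Go to step (2).

**Lemma 4** *Step (2) can always be carried out. It is executed $O(1)$ times if $r=k$, and $O(n)$ times if $r=k-1$.*

Let $Q^*$ be the set of terms of $\phi$ currently in P. Every member of $A^+$ that is not deceptive satisfies a term in $Q^*$. If $A_{Q^*}$ is empty, as it must be when $r=k$, then $Q^*$ is admissible. Otherwise $Q^*$ omits a term of $\phi$, so $h_{Q^*}$ has at most k terms. By Lemma 3, $\mathrm{cl}(A_{Q^*})$ contains all the literals of U and is an implicant. So $Q^*$ is admissible in this case too.

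By Lemma 2 only $O(1)$ sets Q ever arise. Fix one of them. As the algorithm runs, the set of assignments satisfying $h_Q$ can only grow. A negative counterexample to $h_Q$ therefore makes Q inadmissible for good. A positive counterexample joins $A_Q$ and changes its closure, which can happen at most $n+1$ times. Hence Q is chosen at most $n+2$ times. When $r=k$, a set Q is chosen only while $A_Q$ is empty, and so at most once. This establishes Lemma 4.

Each counterexample costs $O(n^r)$ membership queries and polynomial time. The upper bounds of Theorem 1 follow.

### 4.4 Lower bounds

A ***coloring*** $\chi$ gives each variable one of the colors $1,\ldots,k$, or no color. Let $\phi_\chi$ be the formula whose j-th term is the conjunction of the variables of color j. A set of variables is ***rich*** if it has at least k variables of each color.

**Lemma 5** *Let $r\le k-1$. If at most $k-1-r$ colors appear in Z, every assignment within distance r of $\mathbf 1[Z]$ satisfies $\phi_\chi$. If Z is rich, none does.*

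In the first case $\mathbf 1[Z]$ satisfies at least $r+1$ terms on disjoint sets of variables, and r changes leave one of them true. In the second case each term has more than r false variables. This gives Lemma 5.

For the lower bound in part (2), take $\lfloor n/k^2\rfloor$ disjoint blocks $B_1,B_2,\ldots$ of $k^2$ variables each. The teacher answers the i-th equivalence query with $\mathbf 1[B_i]$. It makes $B_i$ rich if the hypothesis accepts this assignment, and leaves $B_i$ uncolored otherwise. By Lemma 5, this is a counterexample, and the answers to membership queries near it do not depend on the other blocks. So the teacher can continue for $\lfloor n/k^2\rfloor$ rounds.

For part (4), take $m=\lfloor n/(r+1)\rfloor$ disjoint blocks of $r+1$ variables. Consider the $\binom mk$ targets whose terms are the conjunctions of k of these blocks. If a hypothesis accepts the all-zeros assignment, the teacher returns that assignment. Everything within distance r of it is negative for all the targets. Otherwise the teacher chooses an unnegated variable from each term of the hypothesis, forming a set Z, and returns $\mathbf 1[Z]$ as a positive counterexample. It declares positive every assignment queried near such a counterexample.

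Each assignment declared positive has at most $k+r$ zeros, and so rules out at most $\binom{k+r}{k}$ targets. Thus some target agrees with all the replies as long as fewer than $\binom mk/\binom{k+r}{k}$ queries have been made. This proves part (4).

For part (3) we adapt the method of approximate fingerprints [4], in a form that we use again in Section 5.

**Lemma 6** *Let $d=k-1-r\ge1$ and $\sigma=s^{1/d}$. Let $\mathcal E$ be a nonempty family of sets of variables, and let $\chi$ be a random coloring under which no member of $\mathcal E$ ever contains two colors. Suppose that every set Z including at least $|\mathcal E|/\sigma$ members of $\mathcal E$ is rich with probability at least $1-\delta$. Then every $(r,s)$-learner makes at least $1/\delta$ equivalence queries in the worst case.*

Let h be a hypothesis with at most s terms. If h rejects $\mathbf 1[E_1\cup\ldots\cup E_d]$ for some $E_1,\ldots,E_d\in\mathcal E$, the teacher returns this assignment as a positive counterexample.

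Otherwise a single term T of h accepts the assignments of at least $|\mathcal E|^d/s$ ordered d-tuples. At least $|\mathcal E|/\sigma$ members of $\mathcal E$ appear in these tuples. Let Z be their union. The assignment $\mathbf 1[Z]$ is a bitwise conjunction of assignments satisfying T, so it satisfies T. The teacher returns it as a negative counterexample.

Each membership query receives the label of the earliest counterexample within distance r of it. None of these replies depends on $\chi$. By Lemma 5 they are all truthful for $\phi_\chi$, provided the sets Z used for negative counterexamples are rich. After q equivalence queries, this holds with probability at least $1-q\delta$. So for every $q<1/\delta$ there is a target for which the first q hypotheses are all refused. Lemma 6 follows.

Now let $\mathcal E$ consist of the n singletons, and give every variable an independent uniformly random color. For bounded $\sigma$, the first Chernoff bound allows $\delta=ke^{-n/(8k\sigma)}$. Thus $2^{\Omega(n)}$ equivalence queries are needed whenever s is bounded. This gives part (3) and finishes the proof of Theorem 1.

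## 5 Longer hypotheses

Below radius $k-1$, a learner can compensate by using more terms. We determine the rate of exchange.

**Theorem 7** *Let $0\le r\le k-2$ and $d=k-1-r$. Let $k\le s\le n^d$ and $\sigma=s^{1/d}$. The least worst-case number of equivalence queries made by an $(r,s)$-learner is*

$$2^{\Theta((n/\sigma)\log\sigma)},$$

*and there is an $(r,s)$-learner whose running time has the same form. In particular, polynomial time is achievable if $s=\Omega(n^{k-1-r})$, and otherwise even a polynomial number of queries is not.*

The last sentence follows from the first, because $(n/\sigma)\log\sigma=O(\log n)$ exactly when $\sigma=\Omega(n)$. The idea of the algorithm is that queries of radius r reduce the problem to learning $k-r$ terms with no membership queries.

### 5.1 Assignments that satisfy few terms

The next lemma is a variant of Lemma 4 of [2] and of an observation of Blum and Rudich [7] (see also [1]). Here we keep count of the bits that are changed.

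**Lemma 8** *Suppose a satisfies at least one and at most r of $t_1,\ldots,t_k$. Then one of the terms it satisfies equals $S(a')\cup W$, where $a'$ is positive and within distance $r-1$ of a, and W has at most $k-1$ literals.*

From each term false at a choose a false literal, and let V be the set of their variables, so that $|V|\le k-1$. Write $t^\circ$ for the set of literals of t on variables outside V. Among the terms true at a, choose $t_i$ with $|t_i^\circ|$ least. For each $t_j$ true at a with $t_j^\circ\ne t_i^\circ$, choose a literal in $t_j^\circ\setminus t_i^\circ$. Make these at most $r-1$ literals false to obtain $a'$.

Then $a'$ satisfies $t_i$, so $S(a')\subseteq t_i$. If $L\in t_i^\circ$, every term of $\phi$ contains either L or one of the chosen literals, and all of these are false at $a'[L]$. Hence $t_i^\circ\subseteq S(a')$, which proves the lemma.

### 5.2 The subprocedure FIT

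Fix an integer $\ell$ with $1\le\ell\le n$, and let N be the number of sets of at most $\ell$ literals. Note that $N\ge 2n+1$.

The subprocedure $FIT_j$ maintains a DNF hypothesis. It is repeatedly given a labeled example on which this hypothesis is wrong. It then either continues, possibly with a new hypothesis, or *fails* and stops. As in [8], we use the fact that falsifying part of one term leaves a formula with fewer terms. We handle the literals $\ell$ at a time in order to shorten the hypothesis.

The hypothesis of $FIT_1$ is the closure of its positive examples, and it fails on receiving a negative example. For $j\ge2$ we proceed as follows.

**The subprocedure $FIT_j$**

1. For each set u of at most $\ell$ literals, start a copy $F_u$ of $FIT_{j-1}$. Call u *alive* as long as $F_u$ has not failed.
2. Choose greedily, in a fixed order, a maximal family $\mathcal A$ of pairwise disjoint alive sets of exactly $\ell$ literals. Choose an alive set v of fewer than $\ell$ literals such that the pair $(\mathcal A,v)$ has not been discarded. If there is no such v, fail.
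3. Let w be the conjunction of all literals in the members of $\mathcal A\cup\{v\}$, or $\perp$ if they include a complementary pair. The hypothesis is the disjunction of w and the hypotheses of the $F_u$ for $u\in\mathcal A\cup\{v\}$.
4. A positive example falsifies w, and hence a literal of some $u\in\mathcal A\cup\{v\}$. Pass it to that $F_u$.
5. If a negative example satisfies the hypothesis of some $F_u$ with $u\in\mathcal A\cup\{v\}$, pass it to that $F_u$. Otherwise it satisfies w, and the pair $(\mathcal A,v)$ is discarded.
6. After each example, return to step (2).

**Lemma 9** *The hypotheses of $FIT_j$ have at most $(4n/\ell)^{j-1}$ terms. It receives at most $jN^j$ examples and uses time $N^{O(1)}$, for $j\le k$. It does not fail if all its examples agree with some disjunction of j terms.*

We use induction on j. The case $j=1$ is the argument of Section 3.

Since $|\mathcal A|\le 2n/\ell$, the number of terms is at most

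$$(2n/\ell+1)(4n/\ell)^{j-2}+1\le(4n/\ell)^{j-1}.$$

The family $\mathcal A$ changes only when a set of size $\ell$ dies, so it takes at most N values. Each example either discards one of at most $N^2$ pairs, or is passed to a copy whose hypothesis is wrong on it. So there are at most $N^2+N(j-1)N^{j-1}\le jN^j$ examples, and the time bound follows.

Suppose the examples agree with $T_1+\ldots+T_j$. If $u\subseteq T_1$, every positive example passed to $F_u$ falsifies $T_1$. The examples of $F_u$ therefore agree with $T_2+\ldots+T_j$, and u stays alive. By the maximality of $\mathcal A$, the literals of $T_1$ lying in no member of $\mathcal A$ form a set v of size less than $\ell$, and this v is alive. For the pair $(\mathcal A,v)$, the formula w implies $T_1$. No negative example satisfies it, so the pair is never discarded. Thus step (2) does not fail, and Lemma 9 is proved.

### 5.3 The learning algorithm

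The algorithm again keeps a pool P, initially empty. Whenever it receives a positive counterexample a, it adds to P every term $S(a')\cup W$ with $a'$ positive and within distance $r-1$ of a, and $|W|\le k-1$. This uses only queries of radius r. If $r=0$ the pool stays empty.

**The learning algorithm**

1. Make an equivalence query with $\perp$. Here and below, halt as soon as a hypothesis is confirmed.
2. Choose a set $Q\subseteq P$ of at most k terms that has not been tried, and start a new copy of $FIT_{k-r}$.
3. Make an equivalence query with the disjunction of Q and the hypothesis of this copy.
4. If the counterexample is negative and satisfies a term in Q, go to step (2). Otherwise give it to the copy. Go to step (2) if the copy fails, and to step (3) if it does not.

Each trial is finite, by Lemma 9. Suppose that step (2) runs out of sets. Then the set $Q^*$ of terms of $\phi$ in the final pool has been tried. Consider a positive counterexample received during that trial. It satisfies no term in $Q^*$, so by Lemma 8 it satisfies $t_j$ for at least $r+1$ indices j. In particular it satisfies $t_1+\ldots+t_{k-r}$. The negative counterexamples falsify this formula and every term in $Q^*$. By Lemma 9 the trial could not have been abandoned, a contradiction. Hence the algorithm halts with a correct formula.

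By Lemma 2 with radius 1, there are $O(1)$ distinct sensitive sets. So $|P|=O(n^{k-1})$, the number of trials is polynomial in n, and the total time is $N^{O(1)}$.

If $\sigma\ge 8k$, take $\ell=\lceil 8n/\sigma\rceil$. The hypotheses then have at most $k+(\sigma/2)^d\le s$ terms, and

$$N\le(2en/\ell)^\ell\le\sigma^{9n/\sigma}.$$

If $\sigma<8k$, then $(n/\sigma)\log\sigma=\Theta(n)$, and we simply try all k-term formulas. This proves the upper bound of Theorem 7.

### 5.4 The matching lower bound

Singletons in Lemma 6 give an exponent of order $n/\sigma$ only. We gain the factor $\log\sigma$ by using the edges of a sparse graph.

**Lemma 10** *For every sufficiently large D and every integer $m\ge D$, there is a bipartite graph with m vertices on each side, maximum degree at most D, and at least $mD/16$ edges, in which any $w\le m/D^4$ vertices span at most $3w/2$ edges.*

Include each of the $m^2$ possible edges independently with probability $D/(4m)$. A given set of w vertices spans at most $w^2D/(16m)$ edges in expectation. For $w\le m/D^4$, the probability that some such set spans $3w/2$ or more edges is therefore at most

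$$\left(\frac{2em}{w}\right)^w\left(\frac{ewD}{24m}\right)^{3w/2}\le\left(\frac{wD^3}{m}\right)^{w/2}\le D^{-w/2}.$$

The sum over $w\ge1$ tends to 0 as D grows. So does the probability that there are fewer than $mD/8$ edges.

Given that an edge is present, the probability that one of its ends has degree above D is at most $2\,(eD/(4D-4))^{D-1}$, which also tends to 0. By Markov's inequality, with probability tending to 1 there are at most $mD/16$ such edges. Deleting them gives the graph required by Lemma 10.

Bounded $\sigma$ was treated in Section 4.4, so assume $\sigma$ exceeds a large constant. Put

$$D=\sigma^{1/5},\qquad m=\lfloor n/2\rfloor,\qquad z=\left\lfloor \frac{m}{48D^4}\right\rfloor,\qquad p=\frac{\ln D}{4D},\qquad \lambda=pz .$$

Since $\sigma\le n$, both z and $\lambda$ tend to infinity with n, and $\lambda=\Theta((n/\sigma)\log\sigma)$. Place the graph of Lemma 10 on two disjoint sets $V_1,V_2$ of variables, and let $\mathcal E$ be its set of edges.

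Form $G\subseteq V_1$ by including each vertex independently with probability p. Let I consist of G and the vertices of $V_2$ with no neighbor in G. Give each member of I an independent uniformly random color, and leave the other variables uncolored. No edge has two colored ends.

**Lemma 11** *If Z includes at least $|\mathcal E|/\sigma$ edges, then Z is rich with probability at least $1-(k+2)e^{-\lambda/(16k)}$.*

The set Z spans at least $m/(16D^4)$ edges, so by Lemma 10 it has at least $m/(24D^4)$ vertices. Hence it contains a set W of z vertices on one side. We claim that

$$\Pr[\,|W\cap I|<\lambda/2\,]\le 2e^{-\lambda/8}.$$

If $W\subseteq V_1$, this follows at once from the first Chernoff bound.

Suppose $W\subseteq V_2$, and let F be the set of vertices with at least two neighbors in W. If F had $3z+1$ members, these together with W would form a set of $4z+1\le m/D^4$ vertices spanning at least $6z+2$ edges, which Lemma 10 forbids. Hence $|F|\le 3z$, and at most $6z$ edges join F to W.

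Let $\xi$ be $1/D$ times the number of edges between $F\cap G$ and W. This is a sum of independent variables in $[0,1]$, one for each member of F, with mean at most $6zp/D$. For large D we have $12ep\le D^{-1/2}$, so

$$\Pr[\xi\ge z/(2D)]\le(12ep)^{z/(2D)}\le e^{-\lambda}.$$

Fix a value of $F\cap G$ for which $\xi<z/(2D)$. At least $z/2$ members of W then have no neighbor in $F\cap G$. Their sets of neighbors outside F are pairwise disjoint. So they belong to I independently, each with probability at least

$$(1-p)^D\ge e^{-2pD}=D^{-1/2}\ge 2p.$$

The expected number that do so is at least $\lambda$, and the first Chernoff bound gives the claim.

Finally, fix I with $|W\cap I|\ge\lambda/2$. Each color appears in W at least $\lambda/(2k)\ge 2k$ times in expectation. It appears fewer than k times with probability at most $e^{-\lambda/(16k)}$. Adding the probabilities of failure yields Lemma 11.

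Lemmas 6 and 11 give a lower bound of $2^{\Omega(\lambda)}$ equivalence queries, and Theorem 7 is proved.

## 6 Random examples

The threshold is the same in Valiant's distribution-free setting [13]. Here, following [5,6], a query of radius r must be within distance r of one of the random examples drawn.

**Theorem 12** *Let $k\ge2$. With queries of radius $k-1$, the k-term DNF formulas are probably approximately learnable in polynomial time using k-term hypotheses. With queries of radius $k-2$, they are not so learnable using c-term hypotheses, for any constant c, unless RP = NP.*

For the first statement, replace each equivalence query in Section 4.3 by a test on fresh random examples, as in [3]. Every counterexample is then one of the examples drawn.

For the second, we use the following theorem of Guruswami and Lee [10]. For all constants $k,c\ge2$, it is NP-hard to distinguish between two kinds of 2k-uniform hypergraph: those having a k-coloring in which every edge contains all k colors, and those in which every c-coloring has a monochromatic edge. Our reduction follows [12], with variables replicated as in [6].

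Given a hypergraph $(V,E)$, introduce k variables for each vertex. Let $a_v$ be 0 exactly on the variables of the vertex v, and let $a_e$ be 0 exactly on the variables of the vertices of the edge e. Label each $a_v$ positive and each $a_e$ negative. Run the supposed learner for its allotted time on the uniform distribution over these examples, with error parameter less than $1/(|V|+|E|)$. Answer each membership query with the label of an example within distance $k-2$ of it.

If the hypergraph is of the first kind, let $\chi$ give each variable the color of its vertex. By Lemma 5, all the labels and answers are truthful for $\phi_\chi$. So with high probability the learner outputs a c-term formula that is correct on all the examples. Color each vertex v by a term that accepts $a_v$. No edge e is monochromatic, since a term accepting $a_v$ for all $v\in e$ also accepts their bitwise conjunction $a_e$.

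Such a coloring can be checked in polynomial time, and none exists for a hypergraph of the second kind. Hence RP = NP, and Theorem 12 follows.

## 7 An example

We trace the algorithm of Section 4.3 with $k=2$, $r=1$, $n=5$ and

$$\phi=X_1X_2+\neg X_1X_3X_4 .$$

Here $U=X_2X_3X_4$, and the only candidate at a positive assignment is its sensitive set. One possible run is the following.

| Hypothesis | Counterexample | Term added to the pool |
|---|---|---|
| $\perp$ | 11110, positive | $X_2$ |
| $X_2$ | 01000, negative | |
| $X_1X_2X_3X_4\neg X_5$ | 01111, positive | $X_3X_4$ |
| $X_3X_4$ | 10111, negative | |
| $X_2X_3X_4$ | 11000, positive | $X_1X_2$ |
| $X_1X_2+\neg X_1X_2X_3X_4X_5$ | 00110, positive | $\neg X_1X_3X_4$ |
| $X_1X_2+\neg X_1X_3X_4$ | none | |

The assignments 11110 and 01111 are deceptive. At each of them, changing $X_1$ turns one term off and the other on, so the sensitive set misses that variable. The two satisfy different terms of $\phi$. Nevertheless their closure, the fifth hypothesis, is an implicant, as Lemma 3 requires. The last two counterexamples do not satisfy U, and each reveals a term of $\phi$.

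## 8 Remarks

All the results carry over to k-clause CNF formulas by complementation.

Theorems 1 and 7 separate every two consecutive radii below k. For $r\le k-2$, hypotheses of $\max(k,n^{k-2-r})$ terms permit polynomial time learning at radius $r+1$, and require $2^{n^{\Omega(1)}}$ equivalence queries at radius r.

We have not tried to control the dependence on k, and the constant in Lemma 2 is doubly exponential. For random examples, we have proved the threshold but not a lower bound matching the full tradeoff of Theorem 7.
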